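\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\CH}{\mathrm{CH}(\Pi)}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\aE}{\alpha_{\mathrm{ERM}}}
\newcommand{\aS}{\alpha_{\star}}

\title{The Price of Reducing Reinforcement Learning to\\ Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative Policy Iteration and its relatives find an $\eps$-functional local optimum in the convex hull of a policy class by solving empirical risk minimization (ERM) problems. With variance reduction this takes $\tilde O(\eps^{-3})$ episodes. We determine the optimal exponent for every discount factor $\gamma$ and every number of actions $A$, both for reductions to ERM and for unrestricted learners. Let $\kappa=\log(1/\gamma)/\log A$. If $\kappa\ge1/2$, both exponents equal $2$. If $\kappa<1/2$, the exponent is $3-2\kappa$ for reductions and the strictly smaller $(3-2\kappa)/(1+\kappa-2\kappa^2)$ for unrestricted learners. Reducing reinforcement learning to ERM therefore costs a polynomial factor in samples exactly when $\gamma^2A>1$. This holds even with an exact oracle and superpolynomially many calls.
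\end{abstract}

\section{Introduction}
A policy class for a large Markov Decision Process (MDP) is usually too big to enumerate, but one can often fit it to a weighted dataset. This is the reason for reducing reinforcement learning (RL) to empirical risk minimization (ERM). The standard reduction is Conservative Policy Iteration (CPI) \cite{kl}. With no assumption on the MDP or the class $\Pi$, it returns a mixture $\bar\pi$ of policies from $\Pi$ such that
$$\max_{\pi'\in\Pi}\langle\nabla V^{\bar\pi},\pi'-\bar\pi\rangle\le\eps .$$
CPI reaches such an \emph{$\eps$-functional local optimum} after $\tilde O(\eps^{-4}\log|\Pi|)$ episodes. Agarwal, Bullins and Singh \cite{abs} lowered this to $\tilde O(\eps^{-3}\log|\Pi|)$ by variance reduction.

Their result leaves two questions. How many samples does the best reduction need? And is anything lost by insisting on a reduction? In classification and in contextual bandits \cite{monster}, an ERM oracle attains the optimal statistical rate, so one might expect the same here.

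We answer both questions (Table~\ref{tab}). The answers depend on the MDP through one number,
$$\kappa=\frac{\log(1/\gamma)}{\log A},$$
which compares the rate at which rewards are discounted with the rate at which action sequences multiply.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c|c|l}
 & $\gamma^2A\le1$ & $\gamma^2A>1$ & $\gamma=0.9,\ A=2$ & Remarks\\\hline
CPI \cite{kl} & 4 & 4 & 4 & Upper bound\\
Variance-reduced CPI \cite{abs} & 3 & 3 & 3 & Upper bound\\\hline
Best reduction to ERM & 2 & $3-2\kappa$ & 2.70 & Theorems~\ref{thm:erm} and \ref{thm:lower}\\
Best unrestricted learner & 2 & $\dfrac{3-2\kappa}{1+\kappa-2\kappa^2}$ & 2.44 & Theorems~\ref{thm:stat} and \ref{thm:lower}
\end{tabular}
\caption{The exponent of $1/\eps$ in the sample complexity of functional local optimality, for fixed $\gamma$ and $A$. The last two rows have matching upper and lower bounds.}\label{tab}
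\end{table}

\paragraph{Below the cubic rate.} The rate $\eps^{-3}$ comes from $1/\eps$ rounds of data collection with $\eps^{-2}$ episodes each. Early rewards, however, can be estimated once for all policies. Only late rewards need fresh data, and discounting shrinks their noise. Balancing the two costs gives the exponent $3-2\kappa$.

\paragraph{What a reduction loses.} A learner that can search the whole class may first solve the \emph{global} problem coarsely. Little room for improvement is then left, so the local search that follows is short. We prove that this strategy has the optimal exponent and that no efficient reduction can match it.

\section{Related work}
The view of CPI as local search in function space is developed in \cite{kl,sg}, and the closest work to ours is \cite{abs}. Global guarantees need further assumptions, such as completeness or gradient dominance \cite{sg,skm}. Without such assumptions, agnostic policy search can take exponentially many samples in the horizon \cite{jia,kls}.

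The exponent $3$ is optimal in stochastic non-convex optimization with mean-squared smooth gradients \cite{arj}. Paczolay et al.\ \cite{pac} carry this bound to a black-box model of policy optimization, and point out that it does not cover learners who observe trajectories. For such learners, Cesani et al.\ \cite{ces} prove an $\Omega(\eps^{-2})$ bound for global optimality under gradient dominance. Our lower bounds let the learner see every state, action and reward.

Lower bounds for learners confined to an ERM oracle are known in online learning \cite{hk,wu} and multicalibration \cite{oko}. Golowich et al.\ \cite{gmr} separate exploration in block MDPs from regression. Our separation concerns a task that reductions do solve with polynomial resources.

Our algorithm combines reusable random trajectories \cite{kmn} with importance weights that are kept bounded by defensive mixing \cite{oz,pac} and short steps \cite{zhang}. Allocating samples by depth is in the spirit of multilevel Monte Carlo \cite{giles}. Our hard instances borrow the hidden paths of \cite{vav,hy} and the random vertex names of \cite{childs}. Long improvement paths for policies also appear in \cite{chang}.

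\section{Problem setting}
\subsection{Basic definitions}
An MDP has a finite state space $\mathcal S$, actions $[A]$ with $A\ge2$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and a start distribution $\mu$. Let $R_h(\pi_0,\dots,\pi_h)$ be the expected reward at step $h$ when policy $\pi_i$ acts at step $i$. This function is linear in each argument. Since $V^\pi=\sum_{h\ge0}\gamma^hR_h(\pi,\dots,\pi)$, the functional gradient is
\begin{equation}\label{eq:grad}
\langle\nabla V^\pi,\pi'\rangle=\sum_{h\ge0}\gamma^h\sum_{i=0}^hR_h(\pi,\dots,\pi,\underbrace{\pi'}_{\text{step }i},\pi,\dots,\pi).
\end{equation}
Let $\Pi$ be a finite class of stationary policies with convex hull $\CH$. The learner knows a bound $B\ge|\Pi|$.

\begin{definition}
An $\eps$-functional local optimum is a policy $\bar\pi\in\CH$ with $\max_{\pi'\in\Pi}\langle\nabla V^{\bar\pi},\pi'-\bar\pi\rangle\le\eps$.
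\end{definition}

The outputs of \cite{kl,abs} lie in $\CH$, and the local-to-global lemmas of \cite{abs} require this. We treat $\gamma$ and $A$ as constants, and $\tilde O$ hides powers of $\log(1/\eps)$. We often use the identity $\gamma^h=(A^h)^{-\kappa}$.

\subsection{Interaction model}
Every episode starts from $\mu$, which may be the MDP's own start distribution or a restart distribution. The learner chooses actions adaptively, observes states and rewards, and ends the episode when it likes. Our algorithms use episodes of length $O(\log(1/\eps))$. Our lower bounds allow any length.

\subsection{Computational model}
\begin{definition}[ERM oracle \cite{abs}]
Given pairs $(s_i,l_i)\in\mathcal S\times\mathbb R^A$, the oracle returns a policy that maximizes $\sum_il_i^\top\pi(s_i)$ over $\Pi$ up to an additive error $\eps_{\mathrm{ERM}}\sum_i\|l_i\|_\infty$. It is \emph{exact} if $\eps_{\mathrm{ERM}}=0$.
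\end{definition}

A \emph{reduction} accesses $\Pi$ only through this oracle. It may submit datasets of any size on any states, evaluate returned policies anywhere, and compute without limit between calls. It is \emph{efficient} if it makes $\mathrm{poly}(1/\eps,\log B)$ calls. An \emph{unrestricted} learner is given $\Pi$ explicitly.

\section{Main results}
For $\kappa<1/2$, that is, for $\gamma^2A>1$, define
$$\aE=3-2\kappa,\qquad \aS=\frac{3-2\kappa}{1+\kappa-2\kappa^2}=2+\frac{(1-2\kappa)^2}{(1-\kappa)(1+2\kappa)}.$$
In this range $2<\aS<\aE<3$. For $\kappa\ge1/2$ set $\aE=\aS=2$.

\begin{theorem}[Reductions]\label{thm:erm}
There is a reduction that finds an $\eps$-functional local optimum with probability $1-\delta$ from $\tilde O(\eps^{-\aE}\log(B/\delta))$ episodes. It makes $\tilde O(\eps^{-2})$ oracle calls with tolerance $\tilde\Theta(\eps^2)$.
\end{theorem}

\begin{theorem}[Unrestricted learners]\label{thm:stat}
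There is an unrestricted learner that finds an $\eps$-functional local optimum with probability $1-\delta$ from $\tilde O(\eps^{-\aS}\log(B/\delta))$ episodes.
\end{theorem}

Our main theorem says that neither exponent can be improved.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\gamma\in(0,1)$, $A\ge2$ and $c>0$. For all sufficiently small $\eps$ there is a $B$ with $\log B=\Theta(\log^4(1/\eps))$ for which the following holds. Suppose a learner finds an $\eps$-functional local optimum with probability $2/3$, for every MDP and every class of at most $B$ deterministic policies.
\begin{enumerate}
\item[(a)] It needs at least $\eps^{-\aS+c}$ episodes.
\item[(b)] If it is a reduction making at most $B^{1/200}$ calls to an exact oracle, it needs at least $\eps^{-\aE+c}$ episodes.
\end{enumerate}
\end{theorem}

The number $B^{1/200}$ exceeds every polynomial in $1/\eps$ and $\log B$, so we obtain the following.

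\begin{corollary}[The price of the reduction]
The least $a$ for which $\eps^{-a}\,\mathrm{polylog}(B/\eps)$ episodes suffice is $\aS$ for unrestricted learners and $\aE$ for efficient reductions. An efficient reduction with the minimax exponent exists if and only if $\gamma^2A\le1$.
\end{corollary}

Both exponents tend to $3$ as $\gamma\to1$. The exponent in \cite{abs} is therefore the best one that holds for all discount factors at once, although it is not optimal for any single one.

\section{Algorithms}
\subsection{Depth-split Conservative Policy Iteration}
Given a batch of $n$ episodes of length $H$ from a behavior policy $b$, let
$$\widehat R_h(\pi_0,\dots,\pi_h)=\frac1n\sum_{\text{episodes}}r(s_h,a_h)\prod_{i=0}^h\frac{\pi_i(a_i|s_i)}{b(a_i|s_i)}.$$
Algorithm~\ref{alg} keeps a \emph{uniform} batch, drawn once, and a \emph{local} batch, redrawn in each epoch. Define $\widehat G(\pi,\pi')$ by truncating \eqref{eq:grad} to $h<H$ and replacing $R_h$ with $\widehat R_h$. The estimate uses the uniform batch when $A^h\le K$ and the local batch otherwise. Each summand of $\widehat G(\pi,\cdot)$ has the form $l^\top\pi'(s)$, so maximizing it over $\Pi$ is one ERM call.

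\begin{algorithm}[h]
\textbf{Input}: initial policy $\pi\in\CH$ and parameters $K,H,I,n_0,n_1$.\\
Draw the uniform batch: $n_0$ episodes with uniformly random actions.\\
\For{each epoch}{
Set $\tilde\pi=\pi$. Draw the local batch: $n_1$ episodes from $(1-\frac1H)\tilde\pi+\frac1H\mathrm{Unif}$.\\
\For{$I$ steps}{
Call the oracle on $\widehat G(\pi,\cdot)$ to obtain $\pi'$.\\
\lIf{$\widehat G(\pi,\pi')-\widehat G(\pi,\pi)\le\eps/2$}{\Return $\pi$}
Update $\pi\leftarrow\pi+(\pi'-\pi)/(AHI)$.
}}
\caption{Depth-split Conservative Policy Iteration}\label{alg}
\end{algorithm}

\subsection{A global warm start}
The unrestricted learner sets $N=\eps^{-\aS}$ and draws a separate uniform batch of about $N$ episodes. It starts Algorithm~\ref{alg} from a maximizer over $\CH$ of
\begin{equation}\label{eq:warm}
\widehat V(\pi)=\sum_{h<H:\ A^h\le N}\gamma^h\widehat R_h(\pi,\dots,\pi).
\end{equation}
This maximization is the only step that is not an ERM problem.

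\section{Overview of Analysis}
Suppose the initial policy is within $\Delta$ of the best value in $\CH$. Algorithm~\ref{alg} then runs for about $K=\Delta/\eps$ epochs. Rewards beyond depth $\log_AK$ have size $K^{-\kappa}$, so an epoch costs $K^{-2\kappa}/\eps^2$ episodes. The uniform batch costs as much as all epochs together, which is $K^{1-2\kappa}/\eps^2$. An arbitrary start has $\Delta\approx1$. A global search on $N$ episodes has $\Delta\approx N^{-\kappa}$.

The lower bounds force each of these costs. We chain $K$ binary trees, each joined to the next at a random leaf, and make every node a policy with a secret key. To earn a node's reward, the learner must answer random hash questions about its key. A \emph{bulk} reward makes the value climb from tree to tree. A faint \emph{hint} reward, placed behind $\log_AK$ questions, marks the path through each tree. The learner must read the hint or search the tree, and both are expensive.

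The two lower bounds differ in how the bulk reward is hidden. Against an unrestricted learner it lies behind $\log_AN$ questions, which shrinks it to $N^{-\kappa}$. Against a reduction it pays for consistency among a policy's own answers. This needs only constant depth, and a linear objective cannot pick out the consistent policies from among decoys.

It remains to exclude local optima among all other mixtures. We add a control variable that returns poor mixtures to the start. The saddle points this would create are removed by a second height function that slopes backwards.

\section{Conclusion}
We have found the sample complexity exponent of functional local optimality with and without the restriction to ERM. The exponents differ exactly when $\gamma^2A>1$. The bounds match up to $\eps^{-o(1)}$ factors for fixed $\gamma$ and $A$, and the lower bounds use very large state spaces. They do not cover outputs outside $\CH$ or learners with a simulator. Whether either relaxation closes the gap is open.

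\begin{thebibliography}{99}\small
\bibitem{monster} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem{abs} N. Agarwal, B. Bullins, K. Singh. Variance-reduced conservative policy iteration. arXiv:2212.06283.
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
\bibitem{ces} L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
\bibitem{chang} K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daum\'e III, J. Langford. Learning to search better than your teacher. ICML, 2015.
\bibitem{childs} A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC, 2003.
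\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem{gmr} N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774.
\bibitem{hk} E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem{hy} P. Hub\'a\v{c}ek, E. Yogev. Hardness of continuous local search. SODA, 2017.
\bibitem{jia} Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.
\bibitem{kl} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem{kmn} M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.
\bibitem{kls} A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
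\bibitem{oko} P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
\bibitem{oz} A. Owen, Y. Zhou. Safe and effective importance sampling. JASA, 2000.
\bibitem{pac} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
\bibitem{sg} B. Scherrer, M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. ECML, 2014.
\bibitem{skm} U. Sherman, T. Koren, Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406.
\bibitem{vav} S. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.
\bibitem{wu} C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.
\bibitem{zhang} J. Zhang, C. Ni, Z. Yu, C. Szepesv\'ari, M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.
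\end{thebibliography}

\appendix

\section{Detailed statements of theorems}
\subsection{Theorems \ref{thm:erm} and \ref{thm:stat}}
Let $\eps\le1/2$, and let $H\ge2$ be the least integer with $\sum_{h\ge H}(h+1)\gamma^h\le\eps/16$. Set
$$I=\Big\lceil\frac{32}{\eps(1-\gamma)^3}\Big\rceil,\qquad E=\Big\lfloor\frac{8AH}{(1-\gamma)\eps}\Big\rfloor+1,\qquad \Lambda=\log\frac{2H^2B^H(E+2)}{\delta}.$$

\begin{theorem}\label{thm:up}
Suppose the initial policy is within $\Delta\in[\eps,1/(1-\gamma)]$ of $\max_{\pi\in\CH}V^\pi$. For a large enough $C=C(\gamma,A)$, run Algorithm~\ref{alg} with $K=\Delta/\eps$, $\eps_{\mathrm{ERM}}=\eps/(16AH^3K)$,
$$n_0=\lceil CH^6\Lambda K^{(1-2\kappa)_+}\eps^{-2}\rceil,\qquad n_1=\lceil CH^6\Lambda K^{-2\kappa}\eps^{-2}\rceil .$$
With probability at least $1-\delta\frac{E+1}{E+2}$, it returns an $\eps$-functional local optimum within $8AHK+1$ epochs. It then uses $\tilde O(K^{(1-2\kappa)_+}\eps^{-2}\log(B/\delta))$ episodes and $\tilde O(K/\eps)$ oracle calls.
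\end{theorem}

\subsection{Theorem \ref{thm:lower}}
Fix $\kappa<1/2$ and an integer $m\ge2$, and put $\xi=1/m$. For an integer $K\to\infty$ let $J=\lceil\log^2K\rceil$ and $M=2^{J^2}$. We build two families of instances, with the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Family & $N$ & $\Delta$ & $D$\\\hline
Explicit (against all learners) & $K^{(3-2\kappa)/(1-2\kappa)}$ & $N^{-\kappa}$ & $\lceil\log_2(N/K)\rceil$\\
Hidden (against reductions) & $K^{3-2\kappa}$ & $1$ & $\lfloor J^2/10\rfloor$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:low}
Let $\eps_K=\Delta K^{-1-4\xi}$ and $n=\lfloor NK^{-\xi}\rfloor$. Each family is a distribution over instances with $|\Pi|\le M^8$. The following learners find an $\eps_K$-functional local optimum from $n$ episodes with probability $o(1)$:
\begin{enumerate}
\item[(a)] on the explicit family, every learner;
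\item[(b)] on the hidden family, every reduction making at most $M^{1/25}$ calls to the exact oracle of Proposition~\ref{prop:sim}.
\end{enumerate}
\end{theorem}

\section{Upper bounds -- Proofs of Theorems \ref{thm:erm}, \ref{thm:stat} and \ref{thm:up}}
Let $\lambda=1/(AH)$ and $\mathcal N=(1-\lambda)\tilde\pi+\lambda\CH$.

\begin{lemma}\label{lem:est}
A batch of $n$ episodes satisfies the following for all $h<H$, with probability $1-\delta/(E+2)$.
\begin{enumerate}
\item[(a)] For a uniform batch with $A^{h+1}\Lambda\le n$, we have $|\widehat R_h-R_h|\le3\sqrt{A^{h+1}\Lambda/n}$ on $\CH^{h+1}$.
\item[(b)] For a local batch, we have $|\widehat R_h-R_h|\le4AH\sqrt{\Lambda/n}$ whenever one argument is in $\CH$ and the others are in $\mathcal N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The estimator is unbiased and its error is multilinear. It thus suffices to take a union bound over at most $H^2B^H$ tuples of extreme points. In (a), each sample lies in $[0,A^{h+1}]$ and has mean at most $1$. Its variance is therefore at most $A^{h+1}$, and Bernstein's inequality applies.

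In (b), every $\pi\in\mathcal N$ satisfies $\pi(a|s)\le\tilde\pi(a|s)+\lambda\le b(a|s)/(1-1/H)$. The ratio for the remaining argument is at most $AH$. Since $(1-1/H)^{-H}\le4$, each sample lies in $[0,4AH]$, and Hoeffding's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Assume Lemma~\ref{lem:est} holds for the uniform batch and the first $E$ local batches. If $A^h\le K$ then $\gamma^{2h}A^h\le K^{(1-2\kappa)_+}$, and $A^{h+1}\Lambda\le n_0$ because $K=O(1/\eps)$. If $A^h>K$ then $\gamma^{2h}\le K^{-2\kappa}$. In both cases $\gamma^h|\widehat R_h-R_h|\le\eps/(16H^2)$. Adding the truncation error gives
$$|\widehat G(\pi,\pi')-\langle\nabla V^\pi,\pi'\rangle|\le\eps/8\qquad\text{for all }\pi\in\mathcal N,\ \pi'\in\CH .$$
All iterates of an epoch lie in $\mathcal N$, since they keep weight at least $(1-\lambda/I)^I\ge1-\lambda$ on $\tilde\pi\in\CH$. Each dataset has $\sum_i\|l_i\|_\infty\le4AH^3K$, so the oracle errs by at most $\eps/4$. A returned policy therefore has gap at most $\eps/2+\eps/4+2\eps/8=\eps$.

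In a step that does not return, $\langle\nabla V^\pi,\pi'-\pi\rangle\ge\eps/4$. We use the smoothness bound from \cite{abs},
$$|V^{\pi''}-V^\pi-\langle\nabla V^\pi,\pi''-\pi\rangle|\le\frac{\gamma}{(1-\gamma)^3}\max_s\|\pi''(s)-\pi(s)\|_1^2 .$$
It shows that the step raises the value by at least $\frac\lambda I\frac\eps4-\frac{4\lambda^2}{I^2(1-\gamma)^3}\ge\frac{\lambda\eps}{8I}$. A completed epoch gains at least $\lambda\eps/8$, so at most $8AHK$ epochs are completed.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:erm} and \ref{thm:stat}]
For Theorem~\ref{thm:erm}, start from any oracle output and take $\Delta=1/(1-\gamma)$. This also proves Theorem~\ref{thm:stat} when $\kappa\ge1/2$.

Let $\kappa<1/2$ and $N=\eps^{-\aS}$. Since $1-\kappa\aS=(1-2\kappa)/(1+\kappa-2\kappa^2)>0$, we have $N^{-\kappa}\ge\eps$. Compute \eqref{eq:warm} from $\lceil A\Lambda N\rceil$ episodes. By Lemma~\ref{lem:est}(a), each retained term errs by at most $3(A^h)^{1/2-\kappa}N^{-1/2}\le3N^{-\kappa}$. The omitted terms sum to at most $N^{-\kappa}/(1-\gamma)+\eps$. Theorem~\ref{thm:up} thus applies with $\Delta=O(HN^{-\kappa})$ and $K=\tilde O(\eps^{\kappa\aS-1})$. The resulting exponent is $2+(1-2\kappa)(1-\kappa\aS)=\aS$.
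\end{proof}

\section{Lower bounds -- Proofs of Theorems \ref{thm:lower} and \ref{thm:low}}
From here on $K$ is sufficiently large, and constants may depend on $\gamma$, $A$ and $m$. In both families,
$$T:=N/K=K^{2-2\kappa}/\Delta^2\ge K .$$
Set $h_1=\lceil\log_A(NK^\xi)\rceil$, $h_2=\lceil\log_AK^{1+\xi}\rceil$, $L=\max\{5^{m+1},\,m+h_1^m,\,2D+1\}$, and
$$\tau=\frac{L^{-2m}}{10},\qquad \nu=\frac{\tau}{40L},\qquad z_0=\frac{\nu}{12L},\qquad \eta=\frac{\tau}{10(D+1)(K+1)}.$$
The numbers $L$, $1/\tau$, $1/\nu$, $1/z_0$ and $1/(K\eta)$ are all polylogarithmic in $K$.

\subsection{The instances}
\paragraph{The tree.} For $0\le k<K$, \emph{stage} $k$ is a complete binary tree of depth $D$ with root $o_k$. Its \emph{exit} $\ell_k$ is an independent uniformly random leaf, to which we attach $o_{k+1}$ as a child. This gives a tree $\T$ of maximum degree $3$ with root $o=o_0$ and last node $v^*=o_K$. The \emph{spine} is the path from $o$ to $v^*$. Let $\Gamma(v)$ consist of $v$ and its neighbors.

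A node $v$ at level $j$ of stage $k$ has depth $k(D+1)+j$, where $v^*$ has $k=K$ and $j=0$. Define
\begin{align*}
\phi^-(v)&=1-\eta\,(k(D+1)+j), & \phi_1(v)&=1-\eta\,((K-k)(D+1)+j),\\
\phi^+(v)&=\phi_1(v)+\phi_2(v), & \phi_2(v)&=2\eta j\cdot\mathbf 1[v\text{ is on the spine}].
\end{align*}
Both $\phi^-$ and $\phi_1$ depend only on depth. The functions $\phi^-$, $\phi_1$ and $\phi^+$ take values in $[1-\tau/10,1]$. Along each edge, $\phi^-$ rises toward $o$ by $\eta$, and $\phi^+$ rises toward $v^*$ by an amount in $[\eta,L\eta]$.

The \emph{color} $c(v)\in[6]$ records the depth of $v$ modulo $3$ and whether $v$ is a right child within its stage. The nodes of any $\Gamma(v)$ have distinct colors. Depths and colors do not depend on the exits.

\paragraph{The policies.} Call the elements of $[M]$ \emph{tokens}. Each node receives an independent uniform \emph{key} $\theta_v\in[M]$. Each token is assigned by an independent fair coin to the \emph{name pool} or the \emph{slot pool}.

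An \emph{index} consists of a name and six slots with values in $\{0,\dots,M\}$. The index of a node $u$ holds $\theta_v$ in slot $c(v)$ for every $v\in\Gamma(u)$, and $0$ in its other slots. The set $\I$ of indices depends on the family.
\begin{itemize}
\item \emph{Explicit family.} The name of an index is its tuple of slots, and $\I$ contains all tuples.
\item \emph{Hidden family.} A name is a pair (token, depth). The name of node $u$ is $\theta_u$ together with the depth of $u$. The set $\I$ contains the node indices and all \emph{decoys}. A decoy's name has any depth and a non-key token from the name pool. Each of its slots holds $0$ or a non-key token from the slot pool.
\end{itemize}
Since $|\T|\le M^{1/9}$, the keys are distinct with probability $1-o(1)$. In that case the name $\mathsf n_v$ of a node belongs to no other index, and we regard $\T$ as a subset of $\I$.

Let $\Pi=\I\times\{z_0,1\}$, and call the last coordinate the \emph{control}. A \emph{question} specifies one coordinate (the name, a slot or the control) and a function $\omega$ from all its possible values to actions. A policy answers by applying $\omega$ to its own value of that coordinate. When a sign is requested, action $1$ means $+1$ and every other action means $-1$. The control values $1$ and $z_0$ are encoded in the same way.

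\paragraph{The MDP.} An episode enters a uniformly random one of $C_0=O(1)$ \emph{branches}, which asks a fixed number $t$ of questions. A state records the branch, the current question, and all earlier questions and answers. At time $t$ the MDP enters a winning state with probability
\begin{equation}\label{eq:win}
\tfrac12+\mathrm{clip}_{[-1/4,1/4]}\big(C_0\,\Delta K^{-\xi}\gamma^{-t}\,Y\big),
\end{equation}
where $Y$ is the branch's \emph{score}. Otherwise it enters an absorbing state. The winning state pays $1$ and leads to the absorbing state. There are no other rewards, and all policies play action $1$ in these two states.

Every branch first asks for the control three times, receiving $Z_1,Z_2,Z_3$. Put
$$w_1=Z_1Z_2\big((1-Z_3)\phi^-+Z_3\phi_1\big),\qquad w_2=Z_1Z_2Z_3\,\phi_2 .$$
All random functions below are uniform and independent.

\emph{Control branch (both families).} Ask for the name with a random sign function $\omega$, and receive $b$. The score is $Y=-(1-\tau)Z_1Z_2-\nu Z_1(1-Z_2)(1-b\,\omega(\mathsf n_o))$.

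\emph{Tests.} For each color $c$ there is a \emph{hint test} ($i=2$) in both families and a \emph{bulk test} ($i=1$) in the explicit family. All nodes of color $c$ are eligible in the bulk test. Only spine nodes of color $c$ are eligible in the hint test. The test asks for slot $c$ with $h_i$ random functions $\omega$ into $[A]$. An eligible node $v$ \emph{passes} if fewer than $m$ of the answers differ from $\omega(\theta_v)$. The test then asks for the name with random sign functions $\omega'_0,\dots,\omega'_m$, and receives $b_0,\dots,b_m$. The score is
$$Y=\sum_{v\text{ passes}}w_i(v)\,b_0\omega_0'(\mathsf n_v)\Big(1-\prod_{j=1}^m\Big(1-b_j\sum_{u\in\Gamma(v)}\omega'_j(\mathsf n_u)\Big)\Big).$$

\emph{Matching branches (hidden family).} There is one for each color $c$ and each $j\in[m]$. Ask for slot $c$ with random sign functions $\omega_1,\dots,\omega_j$. For each depth $d$, draw an independent sign $\varsigma_d$ with mean $w_1(d)$. Ask for the name with the function $(\theta,d)\mapsto\varsigma_d\prod_{i\le j}\omega_i(\theta)$. The score is $(-1)^{j+1}\binom mj$ times the product of these $j+1$ answers.

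\medskip
The keys and exits enter the MDP only through \eqref{eq:win}. In the explicit family, $\Pi$ does not depend on them.

Let $p_i=\Pr(\mathrm{Bin}(h_i,1-1/A)<m)$. Then $A^{-h_i}\le p_i\le(h_iA)^mA^{-h_i}$, so
$$p_1=\tilde O(K^{-\xi}/N),\qquad p_2=\tilde O(K^{-1-\xi}).$$

\begin{lemma}\label{lem:few}
(a) The term of one passing node contributes $O(K^{-\xi/2})$ to the argument of the clip in a bulk test, and $O(K^{-\xi/2}T^{-1/2})$ in a hint test.

(b) Suppose the keys are distinct. Except with probability $K^{-\omega(1)}$ over the questions of a test, no sequence of answers makes $J$ nodes pass.
\end{lemma}
\begin{proof}
(a) In a bulk test the contribution is $O(N^{-\kappa}K^{-\xi}(NK^\xi)^\kappa)$. In a hint test $w_2\le1/K$, so the contribution is $O(\Delta K^{-\xi}K^{(1+\xi)\kappa-1})$. Now use $\kappa<1/2$ and $\Delta K^{\kappa-1}=T^{-1/2}$.

(b) For fixed answers, the eligible nodes pass independently with probability $p_i$. There are $O(N)$ of them in a bulk test and $O(KD)$ in a hint test, so at most one passes in expectation. Hence $J$ pass with probability at most $1/J!$. Take a union bound over the $A^{h_i}=\mathrm{poly}(K)$ answer sequences.
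\end{proof}

\subsection{Three propositions and the conclusion}
A mixture in $\CH$ acts as if it drew a fresh member of $\Pi$ at every step. It is determined by its distribution $x$ on $\I$ and its mean control $z\in[z_0,1]$.

\begin{proposition}\label{prop:land}
If the keys are distinct, every $\eps_K$-functional local optimum has $x_{v^*}>1/2$.
\end{proposition}

A \emph{key query} submits a token $\theta$. The response gives the pool of $\theta$ and, for every node $v$ with $\theta_v=\theta$, the indices of the nodes in $\Gamma(v)$. Let $q=\lfloor2^{D/2}\rfloor$.

\begin{proposition}\label{prop:info}
In either family, an algorithm that has only $n$ episodes and $q+1$ key queries submits $\theta_{v^*}$ with probability $o(1)$.
\end{proposition}

\begin{proposition}\label{prop:sim}
The hidden family has an exact ERM oracle with the following property. For any reduction with $n$ episodes and $M^{1/25}$ calls, all calls can be answered using $q$ key queries, except with probability $o(1)$.
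\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Run the learner, answering its oracle calls by Proposition~\ref{prop:sim} in the hidden family. A mixture determines the distribution of its name, since every sign function occurs as a question. If the learner succeeds, Proposition~\ref{prop:land} says that the name of mass above $1/2$ is $\mathsf n_{v^*}$. Read $\theta_{v^*}$ from this name and submit it as one more key query. By Proposition~\ref{prop:info}, this works with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa<1/2$. Take the largest $K$ with $\eps_K\ge\eps$, and $B=M^8$. Then
$$\frac{\log n}{\log(1/\eps)}=\frac{\log N-\xi\log K}{\log(K/\Delta)+4\xi\log K}+o(1).$$
As $m\to\infty$ the fraction tends to $\log N/\log(K/\Delta)$. This equals $3-2\kappa$ in the hidden family, and $(\kappa+\frac{1-2\kappa}{3-2\kappa})^{-1}=\aS$ in the explicit family. Choose $m$ large in terms of $c$.

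For $\kappa\ge1/2$, take two constant policies whose actions lead in one step to the winning state with probabilities $1/2\pm2\eps/\gamma$. The gap of a mixture is $4\eps$ times its weight on the worse action. An $\eps$-functional local optimum thus identifies the better action. By the usual two-point bound this takes $\Omega(\eps^{-2})$ episodes.
\end{proof}

\section{The landscape -- Proof of Proposition \ref{prop:land}}
For a smooth function $F$ on a convex set, its \emph{gap} at $x$ is $\max_{x'}\langle\nabla F(x),x'-x\rangle$. On the simplex over $\I$, let $\partial_{uw}$ be the derivative in the direction that moves mass from $w$ to $u$. Moving the mass of a set $S$ to $u$ shows that $\sum_{w\in S}x_w\partial_{uw}F$ is at most the gap.

Let $y_v=1-x(\Gamma(v))$ for $v\in\T$, and $y_v=1$ otherwise. A \emph{gate} for $v\in\T$ is a polynomial $\chi$, with values in $[0,1]$ on the simplex, such that for all $u$ and $w$,
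$$y_v^m\le1-\chi\le Ly_v^m,\qquad|\partial_{uw}\chi|\le Ly_v^{m-1},\qquad\partial_{uw}\chi\ge0\ \text{ if }u\in\Gamma(v).$$
A convex combination of gates for $v$ is again a gate. A \emph{ridge} with heights $\phi:\T\to[1-\tau/10,1]$ is a function $F=\sum_{v\in\T}x_v\phi(v)\chi_v$, where each $\chi_v$ is a gate for $v$. Every ridge has $|\partial_{uw}F|\le2L$.

\subsection{The value function}
In a test, each slot answer disagrees with $\omega(\theta_v)$ independently with probability
$$\beta_v=(1-1/A)\,x(\text{slot }c(v)\ne\theta_v)\le y_v .$$
Also $\mathbb E[b_j\omega'_j(\mathsf n_u)]=x_u$. The term of $v$ therefore has mean $\mathbb E[w_i(v)]\,x_v\chi_{i,v}$, where
$$\chi_{i,v}=(1-y_v^m)\Pr(\mathrm{Bin}(h_i,\beta_v)<m).$$
This is a gate. The second factor is at least $1-(h_iy_v)^m$, and its derivative in $\beta_v$ lies in $[-h_i^my_v^{m-1},0]$. Moving mass into $\Gamma(v)$ increases neither $y_v$ nor $\beta_v$.

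In a matching branch, fix the controls and the indices that answer, and let $(\theta,d)$ be the name used. The product of the answers has mean $w_1(d)$ if all $j$ slots equal $\theta$, and mean zero otherwise. A decoy's name token appears in no slot. A key $\theta_v$ appears exactly in slot $c(v)$ of the nodes in $\Gamma(v)$. Since $\sum_{j=1}^m(-1)^{j+1}\binom mj(1-y_v)^j=1-y_v^m$, the mean scores of the matching branches sum to $\sum_v\mathbb E[w_1(v)]\,x_v\chi_{1,v}$. Here, for the hidden family, $\chi_{1,v}$ denotes the gate $1-y_v^m$.

In both families, define
$$f^-=\sum_{v\in\T}x_v\phi^-(v)\chi_{1,v},\qquad f^+=\sum_{v\in\T}x_v\big(\phi_1(v)\chi_{1,v}+\phi_2(v)\chi_{2,v}\big),\qquad F_z=(1-z)f^-+zf^+ .$$
Then $|f^+-f^-|\le\tau/10+2\eta D\le\tau/5$, and $F_z$ is a ridge with heights $(1-z)\phi^-+z\phi^+$. The mean scores of all branches sum to
$$W(x,z)=z^2\big(F_z(x)-1+\tau\big)-\nu z(1-z)(1-x_o).$$
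Without clipping, the value would be a constant plus $\Delta K^{-\xi}W$.

By Lemma~\ref{lem:few}, clipping occurs with probability $K^{-\omega(1)}$ under any behavior, and it removes at most $\mathrm{poly}(K)$. By \eqref{eq:grad}, it changes the gap by $K^{-\omega(1)}$. At an $\eps_K$-functional local optimum, the gap of $W$ is therefore at most $2K^{-1-3\xi}\le\eta^{1+2\xi}$.

\subsection{Stationary points on a ridge}
\begin{lemma}\label{lem:ridge}
Let $F$ be a ridge with heights $\phi$, let $b\ge0$, and let $G=F+bx_o$. Suppose $F(x)\ge1-2\tau$ and $G$ has gap at most $g$ at $x$. Let $u$ be a node of largest mass, and assume $u=o$ or $b\le1/L$.
\begin{enumerate}
\item[(i)] We have $F(x)\ge1-\tau/10-b-3L^2g$.
\item[(ii)] Suppose $\phi$ rises by at least $\eta/2$ along every edge toward a node $t$, and that $t=o$ or $b=0$. If $g\le\eta^{1+\xi}/(100L^3)$, then $x_t\ge1-\eta^\xi$.
\end{enumerate}
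\end{lemma}
\begin{proof}
The bound on $F(x)$ gives $\sum_{v\in\I}x_vy_v^m\le2\tau$. Hence some $\Gamma(v)$, which has at most four nodes, has mass at least $4/5$. So $x_u\ge1/5$, and $y_u\le(10\tau)^{1/m}=L^{-2}$.

Put $c_v=\phi(v)\chi_v+b\mathbf 1[v=o]$ on $\T$, and $c_v=0$ elsewhere. For any node $a$ and any index $w$, the gate conditions give
\begin{equation}\label{eq:move}
\partial_{aw}G\ge c_a-c_w-L\sum_{v\in\T\setminus\Gamma(a)}x_vy_v^{m-1}.
\end{equation}
For $a=u$ the sum is at most $y_u$. Also $c_u\ge\phi(u)-Ly_u$.

If $w\notin\Gamma(u)$, then $y_w\ge1/5$ and $c_w\le1-5^{-m}+1/L$. Thus $\partial_{uw}G\ge5^{-m}-4/L\ge1/L$. Moving all such mass to $u$ gives
$$y_u\le Lg .$$
Moving all mass to $u$ gives $g\ge c_u-G(x)-Ly_u\ge\phi(u)-F(x)-b-2L^2g$. This proves (i).

For (ii), let $w$ be a neighbor of $u$ that is farther from $t$ than $u$ is. Since $w\ne t$, we have $c_w\le\phi(u)-\eta/2-y_w^m/2$. Moving its mass to $u$ gives
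$$x_w(\eta+y_w^m)\le2g+4Ly_u\le0.06\,\eta^{1+\xi}/L .$$
Because $\eta^\xi y_w^{m-1}\le\eta+y_w^m$, it follows that
$$x_w\le0.06\,\eta^\xi/L,\qquad x_wy_w^{m-1}\le0.06\,\eta/L .$$
These neighbors and the complement of $\Gamma(u)$ together have mass at most $\eta^\xi/L$. If $u=t$, we are done.

Otherwise let $s$ be the next node from $u$ toward $t$. Then $y_s\le\eta^\xi/L$, and $u$ has at most two other neighbors. By \eqref{eq:move},
$$\partial_{su}G\ge\eta/2-Ly_s^m-Ly_u-0.12\,\eta\ge\eta/4 .$$
Hence $g\ge x_u\eta/4\ge\eta/20$, a contradiction.
\end{proof}

\subsection{Excluding all other mixtures}
\begin{proof}[Proof of Proposition~\ref{prop:land}]
Suppose $W$ has gap at most $\eta^{1+2\xi}$ at $(x,z)$, and put $g=\eta^{1+2\xi}/z_0^2$. Any fixed power of $L$ times $g$ is $o(\eta^{1+\xi})$. Let
$$b=\frac{\nu(1-z)}z,\qquad\Phi=\frac{\partial_zW}{z}=2(F_z-1+\tau)+z(f^+-f^-)-\frac{\nu(1-2z)}{z}(1-x_o).$$
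Varying $x$ alone shows that $F_z+bx_o$ has gap at most $g$. Varying $z$ alone shows that $(1-z)\Phi\le g$, and that $\Phi\ge-g$ if $z\ge2z_0$. We use the following consequence:
\begin{equation}\label{eq:up}
\text{if }F_z\ge1-\frac\tau2\text{ and }\frac{\nu(1-x_o)}{z}\le\frac\tau{10},\quad\text{then }\Phi\ge\frac\tau2\text{ and so }1-z\le\frac{2g}\tau .
\end{equation}
Both hypotheses hold when $x_o\ge1-\eta^\xi$, because $F_z\ge1-\tau/10-2L(1-x_o)$.

\emph{Step 1: $z\ge2z_0$.} Otherwise $b\ge3L$. Moving all mass to $o$ gives $(b-2L)(1-x_o)\le g$, so $x_o\ge1-\eta^\xi$. Then \eqref{eq:up} forces $z$ to be near $1$, a contradiction.

\emph{Step 2: Lemma~\ref{lem:ridge} applies.} We now have $\Phi\ge-g$. The last term of $\Phi$, with its sign, is at most $\nu$. Hence $F_z\ge1-2\tau$. Suppose the heaviest node is not $o$, so that $x_o\le1/2$. If $z\ge1/4$, then $b\le3\nu$. If $z<1/4$, then $-g\le\Phi\le2\tau+\tau/5-b/4$, so $b\le10\tau$. In either case $b\le1/L$.

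\emph{Step 3: $z>1/(4L)$.} Otherwise the heights of $F_z$ rise toward $o$ by at least $(1-z)\eta-zL\eta\ge\eta/2$ on every edge. Lemma~\ref{lem:ridge}(ii) gives $x_o\ge1-\eta^\xi$, and \eqref{eq:up} again gives a contradiction.

\emph{Step 4: $x$ is concentrated on $v^*$.} By Step 3, $b\le\nu/z\le\tau/10$. Lemma~\ref{lem:ridge}(i) gives $F_z\ge1-\tau/2$, so $1-z\le2g/\tau$ by \eqref{eq:up}. Thus $b\le g$, and $F_z$ itself has gap at most $2g$. Its heights rise toward $v^*$ by at least $z\eta-(1-z)\eta\ge\eta/2$. Lemma~\ref{lem:ridge}(ii), applied with $b=0$, gives $x_{v^*}\ge1-\eta^\xi$.
\end{proof}

\section{The information bound -- Proof of Proposition \ref{prop:info}}
Divide the interaction into rounds, each consisting of a \emph{move} and a \emph{response}. A move is either a submitted token or all the questions and answers of one episode. The response to an episode is the bit that says whether it was won.

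\begin{lemma}\label{lem:change}
Let $P$ and $P'$ be laws of the instance and the transcript, and let the round $\sigma$ be a stopping time that may depend on the instance and the current move. Suppose the two processes differ before the response of round $\sigma$ only in their winning probabilities. Suppose these lie in $[1/4,3/4]$ and differ by $\delta_t$ in round $t$, with $\sum_{t<\sigma}\delta_t^2\le1$ always. Then $P(\mathcal E)\le e^3\sqrt{P'(\mathcal E)}$ for every event $\mathcal E$ determined before that response.
\end{lemma}
\begin{proof}
Let $p'_t$ be the winning probability under $P'$. The likelihood ratio of the response in round $t$ has conditional second moment $1+\delta_t^2/(p_t'(1-p'_t))\le e^{6\delta_t^2}$ under $P'$. So the squared running ratio times $\exp(-6\sum\delta_t^2)$ is a supermartingale. The stopped ratio has second moment at most $e^6$, and Cauchy--Schwarz gives the claim.
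\end{proof}

The \emph{load} of a node is the number of bulk tests it has passed, plus $1/T$ times the number of hint tests it has passed. A node is \emph{lit} once its load exceeds $2J$ or its key has been submitted. The root is lit from the start. By Lemma~\ref{lem:few}(a), the squared contributions of a node's terms sum to $O(K^{-\xi})$ times its load.

\begin{lemma}[No jumps]\label{lem:jump}
With probability $1-o(1)$, every lit node other than $o$ is within distance $2$ of a node lit in an earlier round.
\end{lemma}
\begin{proof}
Fix the exits and a node $v$ at distance more than $2$ from $o$. Condition on the pools and on all keys except $\theta_v$. Let $U$ be the set of at most ten nodes within distance $2$ of $v$. Let $\sigma$ be the first round whose move lights a node of $U$.

Only the test terms and key responses of nodes in $U$ involve $\theta_v$. Define $P'$ by deleting those terms and omitting those nodes' reports from key responses. Under $P'$, the key $\theta_v$ is uniform and independent of the transcript. Before round $\sigma$ the key responses agree, and $\sum\delta_t^2=O(JK^{-\xi})\le1$ because clipping is $1$-Lipschitz. So Lemma~\ref{lem:change} applies to the event that $v$ is lit in round $\sigma$.

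We bound the probability under $P'$ that $v$ is ever lit. Its key is submitted with probability at most $(q+1)/M$.

Next fix $J$ episodes that run the test of type $i$ in which $v$ is eligible. Their $Jh_i$ slot questions assign to each token an independent uniform vector in $[A]^{Jh_i}$. The empirical distribution of these $M$ vectors has expected $\ell_1$ distance at most $\sqrt{A^{Jh_i}/M}$ from uniform. Whatever the answers are, the vectors that pass all $J$ tests have uniform measure $p_i^J$. Since $M\ge A^{3Jh_i}$, the node passes all $J$ with probability at most $2p_i^J$. Its number $X_i$ of passes therefore satisfies, for integers $r\ge J$,
$$P'(X_i\ge r)\le2p_i^J\binom nJ\Big/\binom rJ\le2\Big(\frac{np_i}{r-J+1}\Big)^J .$$
We have $np_1\le1/2$ and $np_2\le T/2$. Except with probability $4\cdot2^{-J}$, it follows that $X_1<J$ and $X_2<\lceil T\rceil+J$, and so the load is at most $2J$.

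Only $\mathrm{poly}(K)$ nodes are eligible in any test, and the others have load zero. Summing over $v$, the probability of a jump is at most $\mathrm{poly}(K)2^{-J/2}+O(|\T|\sqrt{q/M})$. This is $o(1)$, since $|\T|\le M^{1/9}$ and $q\le M^{1/20}$.
\end{proof}

Let $s=TK^{-\xi/2}$. Let $U_k$ be the set of nodes within distance $2$ of the exit $\ell_k$, and let $\sigma_k$ be the first round that lights a node of $U_k$. Stage $k$ is \emph{crossed cheaply} if two conditions hold. First, round $\sigma_k$ exists and lights a node of $U_k$ that lies in stage $k$. Second, the nodes of stage $k$ have at most $s$ passes in total up to and including that round.

\begin{lemma}\label{lem:cheap}
For any distinct keys, each stage is crossed cheaply with probability $o(1)$, uniformly in $k$.
\end{lemma}
\begin{proof}
Condition on the whole instance except $\ell_k$. Define $P'$ by deleting the hint terms of stage $k$ and removing the edge from $\ell_k$ to $o_{k+1}$. Neighborhoods, node indices and names are recomputed in the resulting forest. Under $P'$, the transcript is independent of $\ell_k$.

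Removing the edge changes only the terms and key responses of nodes in $U_k$, and it does not change whether they pass. Let $\sigma$ be the earlier of $\sigma_k$ and the first round in which stage $k$ exceeds $s$ passes. Before round $\sigma$ the key responses agree. At most $D+11$ nodes have changed terms, and these terms account for a load of at most $20J+s/T$. Hence $\sum_{t<\sigma}\delta_t^2=O(DJK^{-\xi})\le1$.

Call a node of stage $k$ \emph{touched} once it passes a bulk test or its key is submitted. List such nodes in order of time, breaking ties by a fixed order. This list depends only on the keys and the transcript, so under $P'$ it is independent of $\ell_k$.

In a cheap crossing, hint tests contribute a load of at most $s/T<2J$. The lit node is therefore among the first $s+q+1$ touched nodes. At most four leaves of the stage lie within distance $2$ of any one node. Thus a cheap crossing has $P'$-probability at most $4(s+q+1)/2^D=o(1)$. Apply Lemma~\ref{lem:change}.
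\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
With probability $1-o(1)$, the keys are distinct, there are no jumps, and every episode has at most $J$ passes. Suppose this holds and $v^*$ is lit.

Fix $k$, and consider the first lit node in the subtree of $o_{k+1}$. It is within distance $2$ of an earlier lit node outside that subtree. That node must be $\ell_k$ or its parent. So $\sigma_k$ exists, and the nodes of $U_k$ lit in that round lie in stage $k$.

There are at most $Jn$ passes in all. At most $Jn/s\le JK^{1-\xi/2}\le K/2$ stages therefore have more than $s$ passes, and at least $K/2$ stages are crossed cheaply. By Lemma~\ref{lem:cheap} and Markov's inequality, this has probability $o(1)$.
\end{proof}

\section{Simulating the oracle -- Proof of Proposition \ref{prop:sim}}
\begin{proof}
Each state asks about at most one coordinate. Every ERM objective is therefore a sum of functions of single coordinates, and the control can be optimized separately.

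For each depth $d$, scan the tokens $\theta$ in decreasing order of the objective at the name $(\theta,d)$. Submit each as a key query, and stop at the first non-key token from the name pool. For each slot, scan in the same way until a non-key token from the slot pool appears, and compare it with the value $0$. Ties are broken by a fixed order, and no token is submitted twice. Since the decoys form a product set, the scans identify a best decoy.

Suppose a node strictly beats this decoy. Then it does so in some coordinate. That coordinate holds a key, because decoys may use the slot value $0$. The key precedes the end of its scan, so it was submitted and the node's index was reported. We return the best such node if there is one, and the decoy otherwise. This defines an exact oracle.

It remains to count queries. Let $Q=M^{1/25}$. Fix the reduction's coins and the randomness that generates branches and questions. Its datasets are then determined by the returned policies and the winning bits, for which there are at most $M^{8Q}2^n$ possible sequences. Each sequence fixes the orders of at most $S=Q(K(D+1)+7)$ scans.

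Fix one sequence, and run its scans on the random keys and pools. While at most $q$ tokens have been submitted, a new token is a key with conditional probability at most $2|\T|/M$, and its pool is a fair coin. It therefore ends its scan with probability at least $1/3$. Since $q=\Theta(M^{1/20})\ge6S$, the scans need more than $q$ tokens with probability at most
$$\Pr(\mathrm{Bin}(q,1/3)<S)\le e^{-q/24}.$$
Finally $8Q\log M+n=o(q)$, so a union bound over all sequences completes the proof.
\end{proof}

\end{document}
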